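# Deep Bayesian Trust from One Identity: A Short Proof of Dominant Incentive Compatibility

Claude

*Autonomous unpublished manuscript*

## Abstract

Crowd workers can be paid by checking them against gold tasks or against each other. The Deep Bayesian Trust mechanism of Goel and Faltings does both: it checks a few workers on gold tasks and passes the resulting accuracy estimates from peer to peer. Their main theorem states that, in the limit of many shared tasks, honest effort is strictly dominant among uniform strategies. We give a self-contained proof in two short steps, for any number of answers. The true accuracies satisfy the mechanism's equations by substitution. A single identity then gives the loss from every deviation, including not working.

## 1 Introduction

A requester who buys labels from a crowd needs a payment rule under which careful, honest work pays best. Checking everyone against gold tasks achieves this but is expensive. Comparing workers with each other is cheap, but a worker's best response may then depend on what the others do. Goel and Faltings (2019) combine the two methods in the **Deep Bayesian Trust mechanism**. Their Theorem 1 shows that truthful work is strictly dominant and earns a positive reward.

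In this paper we give a short proof of that theorem. The idea is easiest to see for a deterministic reporting rule. Up to a shift and a scaling, such a rule earns the sum of one entry from each column of the worker's proficiency matrix. Honesty selects the diagonal, which by hypothesis holds the largest entry of every column. A constant answer selects a row, and a row sums to one. Our contributions are the following:

- We prove both parts of the theorem under its original hypotheses, at any depth of the peer chain. The only outside result used is the law of large numbers.
- The proof needs no auxiliary lemma, no posterior distribution and no formula for a matrix inverse. Dominance over lying, dominance over guessing and positivity of the reward all come from the same identity.
- The identity also shows that both hypotheses of the theorem are necessary.

All proofs are in the supplementary material at the end of this paper.

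## 2 Related Work

Two lines of work lead to results of this kind. The first passes a limited amount of ground truth through the crowd. De Alfaro et al. (2016) do so with a hierarchy of workers. The closest work is that of Goel and Faltings (2019), to whom the model, the mechanism and the theorem are due. Their route starts with a proposition that treats effort and no effort separately. It continues with a lemma on conditional frequencies, derived from Bayes' rule, and a linear system whose coefficients are posterior probabilities. We put all strategies into one family and use joint frequencies, which removes that case distinction and the Bayes computation. Their detailed proofs are in a separate supplement that was not available to us, so this comparison is with the route described in their published text. We know of no later, shorter proof.

The second line corrects a score for known noise in the reference answer (Natarajan et al. 2013; Patrini et al. 2017). For binary answers, Liu and Chen (2018) apply this correction to proper scoring rules. One such rule pays the reciprocal of the prior for a match, as in the Peer Truth Serum (Radanovic, Faltings, and Jurca 2016). A proof along this line would construct the corrected score, show that it is unbiased, identify it with the mechanism's payment and verify properness. It would still need an induction along the peer chain. Our proof keeps the induction and otherwise works directly with the payment. Determinant-based payments (Kong 2020; Frongillo 2026) are different mechanisms, which use no gold tasks.

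Our ingredients are classical, and we claim only economy in combining them. The factorization of the joint law of two workers is standard for the model of Dawid and Skene (1979); see Zhang et al. (2014). Viewing a guess as a reporting rule that ignores the signal follows Shnayder et al. (2016). Our identity is the textbook argument that maximum likelihood decisions are optimal under a uniform prior (Duda, Hart, and Stork 2001). Tanno et al. (2019) use the same trace inequality to identify annotators' confusion matrices.

## 3 Model

We use the model of Goel and Faltings. There are finitely many workers, and answers lie in $[K]=\{0,\dots,K-1\}$ with $K\ge2$. A task has a **ground truth** $G$, drawn from a known prior with $P(g)>0$ for all $g$. Worker $i$ has an **observation** $X_i$, which she sees only if she exerts effort, and she submits a **report** $Y_i$. A matrix is *stochastic* if it is nonnegative and each row sums to one.

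**Definition 1 (Proficiency and Trustworthiness).** The proficiency and trustworthiness of worker $i$ are the stochastic matrices
$$A_i[g,x]=\Pr(X_i=x\mid G=g),\qquad T_i[g,y]=\Pr(Y_i=y\mid G=g).$$

The first matrix is fixed, while the second depends on the worker's strategy.

**Definition 2 (Uniform Strategy).** A uniform strategy is a pair $(e,S)$, used on every task of a batch. Here $e\in\{0,1\}$ is the effort, and $S$ is a stochastic matrix whose entry $S[x,y]$ is the probability of reporting $y$ when the observation is $x$. If $e=0$, the rows of $S$ must be equal. The strategy $(1,I)$ is *truthful*, and a strategy with equal rows is *heuristic*.

Goel and Faltings describe a worker who exerts no effort by a probability vector. We write that vector in every row of $S$, so the strategy space is the same.

As in their analysis, tasks are independent and identically distributed, and the reports of different agents on a task are independent given $G$. Tasks are allocated without regard to their individual truths or answers. A worker's **utility** is her reward minus $eC^E$, where $C^E\ge0$ is the cost of solving a batch.

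**Definition 3 (DUSIC).** A mechanism is dominant uniform strategy incentive compatible (DUSIC) for worker $i$ if, whatever uniform strategies the others use, $(1,I)$ is the unique maximizer of both her expected reward and her expected utility.

Requiring both covers the theorem whether rewards are counted before or after the cost of effort.

## 4 Finding Trustworthiness Transitively

The mechanism evaluates a worker $i$ against a **peer** $j$, for whom it already holds an estimate $M_j$ of $T_j$. Let $W[z,y]$ be the fraction of their shared tasks on which $j$ reports $z$ and $i$ reports $y$. The estimate $M_i$ is obtained by solving
$$W[z,y]=\sum_{g\in[K]}P(g)\,M_j[g,z]\,M_i[g,y]\qquad\text{for all }z,y\in[K].\tag{1}$$

This is Equation 1 of Goel and Faltings, multiplied through by the nonzero frequency with which $j$ reports $z$. The two systems have the same solutions. We write $M$ for the estimates because their correctness is part of what must be proved.

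## 5 The Deep Bayesian Trust Mechanism

The mechanism keeps a pool of answers that may be used to evaluate later workers. The pool starts with an oracle $o$, which supplies gold answers, so that $T_o=I$. Any known invertible $T_o$ works equally well.

> **Mechanism 1 (Goel and Faltings 2019)**
>
> 1. Put the oracle's answers in the pool, with $M_o=T_o$.
> 2. Give a new worker $i$ a batch that mixes fresh tasks with tasks answered by some pool member $j$.
> 3. Solve (1) for $M_i$ and pay the worker $\beta(\operatorname{tr}M_i-1)$, where $\beta$ is a scaling constant.
> 4. If her answers are informative, put them in the pool together with $M_i$.
> 5. Repeat steps 2–4, possibly asynchronously, until enough answers have been collected.

### Informativeness Criterion

The answers of $j$ are *informative* if every label has nonzero frequency among them and the coefficient matrix $\big(P(g)M_j[g,z]\big)_{z,g}$ has full rank. The oracle's coefficient matrix has full rank too. The proof uses one consequence of this: **whenever $j$ is in the pool, system (1) has exactly one solution.**

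## 6 Analysis

Goel and Faltings analyze the mechanism in the limit of infinitely many shared tasks, and we work in the same regime. The frequencies used by Mechanism 1 are therefore limiting frequencies.

**Theorem 1 (Goel and Faltings 2019).** *Suppose that*
$$A_i[g,g]>A_i[g',g]\quad\text{for all }g'\ne g,\qquad\text{and}\qquad\beta>\frac{C^E}{\operatorname{tr}A_i-1}.$$
*Then (i) the mechanism is DUSIC for worker $i$, and (ii) her expected reward under the truthful strategy is strictly positive.*

The hypotheses concern worker $i$ alone. If they hold for all workers, the mechanism is DUSIC for all workers. For $K=2$, the first hypothesis is equivalent to $A_i[0,0]+A_i[1,1]>1$, so the binary variant noted by Goel and Faltings is included. The bound on $\beta$ does not involve the way peers are chosen, which is their Corollary 1.

**Corollary 1.** *If $\beta>0$ and the mechanism is DUSIC for worker $i$, then both hypotheses of Theorem 1 hold.*

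Thus neither hypothesis can be weakened.

**Limitation.** The limit matters. With finitely many tasks, a worker who guesses at random can pass the rank test by chance. Suppose her fresh tasks are then used to evaluate worker $i$. Her reports on those tasks are independent of $i$'s observations. Worker $i$ can therefore obtain the truthful reward distribution without effort, by sampling reports from the marginal law of $X_i$. Like the original theorem, ours makes no claim about finite batches.

### Fairness of Rewards

Goel and Faltings call a mechanism fair if a worker's expected reward is proportional to her own accuracy and does not depend on her peer's strategy or proficiency. Accuracy is measured here by $\operatorname{tr}T_i-1$.

**Corollary 2.** *For arbitrary proficiencies and uniform strategies, worker $i$ almost surely receives $\beta(\operatorname{tr}T_i-1)$. This amount is zero if her strategy is heuristic.*

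This recovers their Theorems 2 and 3.

## 7 Conclusions

The incentive guarantee of Deep Bayesian Trust rests on two facts. The true trustworthiness matrix solves a system that has only one solution, and reporting $y$ on observing $x$ replaces the entry $A_i[x,x]$ in the reward by the smaller entry $A_i[y,x]$. Dominance, positivity, fairness and the necessity of the hypotheses all follow.

## Supplementary Material

### Proof of Theorem 1

**Step 1: under any uniform strategies, $M_i=T_i$ almost surely.** We use induction in order of submission, starting from $M_o=T_o$. Let $j$ be the peer of $i$, so that $M_j=T_j$. By the strong law of large numbers and independence given $G$, almost surely
$$W[z,y]=\Pr(Y_j=z,\,Y_i=y)=\sum_g P(g)\,T_j[g,z]\,T_i[g,y].$$
So $T_i$ solves (1). The solution is unique, hence $M_i=T_i$.

**Step 2: every deviation loses.** Write $A=A_i$, and let worker $i$ play $(e,S)$. Summing over her observation gives $T_i[y,y]=\sum_x A[y,x]\,S[x,y]$. By Step 1, whatever the others do, she is paid $\beta R(S)$, where
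$$R(S)=\sum_{x,y}S[x,y]\,A[y,x]-1.$$
Since the rows of $S$ sum to one,
$$\boxed{\,R(I)-R(S)=\sum_{x\ne y}S[x,y]\,\big(A[x,x]-A[y,x]\big).\,}\tag{2}$$
Every non-truthful strategy has $S\neq I$, and hence a positive entry off the diagonal. By the first hypothesis, (2) is then strictly positive.

If all rows of $S$ equal a vector $s$, then $R(S)=\sum_y s[y]\sum_x A[y,x]-1=0$. Applying (2) to such an $S$ gives $R(I)=\operatorname{tr}A-1>0$. The second hypothesis now reads $\beta R(I)>C^E\ge0$, which proves (ii) and shows that $\beta>0$.

By (2), the truthful strategy therefore has strictly the largest reward. It also has strictly the largest utility, because deviations with $e=1$ have the same cost and deviations with $e=0$ have utility $0<\beta R(I)-C^E$. This proves (i). ∎

*Remark.* Mixtures of strategies are covered as well. Utility is affine in $(e,S)$, so a mixture earns the average of the utilities of its components, whether it is drawn once per batch or independently for each task. The same holds for the reward. Any mixture with positive weight on non-truthful strategies is thus strictly worse. If other workers randomize once per batch, apply the proof conditionally on their draws.

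### Proof of Corollary 1

Neither Step 1 nor identity (2) uses the hypotheses of Theorem 1. Fix $x\ne y$, and consider exerting effort and reporting honestly except that $x$ is reported as $y$. By (2), this loses exactly $\beta(A[x,x]-A[y,x])$. DUSIC makes the loss positive, which is the first hypothesis. Comparing the truthful strategy with one that has $e=0$ gives $\beta(\operatorname{tr}A-1)>C^E\ge0$. Hence $\operatorname{tr}A>1$, and the second hypothesis follows. ∎

### Proof of Corollary 2

The formula for the reward is Step 1. The value zero is the computation for equal rows in Step 2. Neither uses the hypotheses of Theorem 1. ∎
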